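# Transfinite diameter, data eccentricity, and the high-rank spectrum of Gaussian RBF kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the shape of a data set controls the high-rank eigenvalues and eigenprojections of Gaussian RBF kernel PCA, in every dimension $d$. For data that fill a compact set $E$, the $k$-th eigenvalue satisfies

$$\lambda_k=\left(\frac{e^{1+\frac12+\dots+\frac1d}\,\delta(E)^2+o(1)}{m\sigma^2}\right)^{m},\qquad m=(d!\,k)^{1/d}\to\infty ,$$

where $\delta(E)$ is the transfinite diameter of $E$. The law holds at every fixed bandwidth $\sigma$, and throughout the range $m^{-1/2}\ll\sigma\le e^{o(m)}$. It applies to finite samples as well as populations, and it extends the Filonov–Pushnitski capacity law for Toeplitz operators to any number of variables. It also gives the optimal low-rank approximation error of the Gaussian kernel, a rate that greedy pivoting attains. For eigenprojections we find two bandwidth scales. At polynomial degree $j$, the mean principal angle to the large-bandwidth limit tends to zero once $\sigma\gg j^{-1/2}$. The largest angle has its convergence onset at $\sigma=\chi(E)^{j+o(j)}$, where $\chi(E)$ is a measure of eccentricity that we compute for all symmetric convex bodies.

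## 1 Introduction

Kernel principal component analysis (kernel PCA) [2] diagonalizes the Gram matrix of a positive semi-definite kernel. The resulting eigenvalues and eigenprojections matter well beyond PCA. They determine the error of low-rank approximations, the conditioning of kernel interpolation, and the leverage scores used to subsample large data sets.

For the Gaussian RBF kernel, the spectrum is understood when the rank is fixed and the bandwidth $\sigma$ tends to infinity. In this *flat limit*, the eigenvalues separate into groups of order $\sigma^{-2j}$, and the groups up to the $j$-th span the polynomials of degree at most $j$ [3]. The group $j=1$ is linear PCA. Alvarez [1] relates its convergence to the eccentricity $\rho$, the largest pairwise distance in the data divided by the median one. His experiments show that $\rho$ predicts the onset of convergence for the top eigenprojection but loses predictive power for later ones, and he asks what governs those.

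We take up the question behind this one: at a given bandwidth, which geometric features of the data determine the rest of the spectrum?

#### Contribution of the present paper

Our main result is the eigenvalue law displayed in the abstract (Theorem 2). The data enter it through a single number, the transfinite diameter of their support. For $N$ random examples from a density that is bounded below on a Lipschitz domain, it holds whenever $k\to\infty$ and $k\log k=o(N)$. The same law describes the best uniform low-rank approximation of the kernel, the error of greedy pivoted Cholesky factorization, and the largest possible least eigenvalue of a $k$-point Gram matrix (Corollary 1).

The difficulty is specific to $d\ge2$. The eigenvalues of one polynomial degree can then spread over an exponentially wide range. At fixed bandwidth, on the order of $m/\log m$ degrees are interleaved near rank $k$. Asymptotics for the product $\lambda_1\cdots\lambda_k$ are too coarse to isolate one eigenvalue. We instead compare two regularized determinants pivot by pivot, so that errors arise only in the interleaved degrees.

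Theorem 3 answers the question of [1] at high rank, for the eigenprojections onto complete groups. Most principal angles to the flat limit are small even at fixed bandwidth. The largest angle has an onset that is exponential in the degree, and we identify the base exactly. We also deduce that Gaussian leverage scores converge to the equilibrium measure of the support, independently of the density and the bandwidth (Corollary 2).

#### Related work

Widom [4] found the leading term of $\log\lambda_k$ on an interval. Parfenov [5] and Filonov and Pushnitski [6] showed that, in one complex variable, the next term is a logarithmic capacity. The motivation in [6] is the splitting of Landau levels, which is governed by the Toeplitz operators defined in Section 2.1.

In several variables, Melgaard and Rozenblum [7] obtained the leading term for these operators. Related estimates for the Gaussian kernel appear in [8], [9]. The leading term depends on neither the support nor the bandwidth. We know of no earlier determination of the next term for $d\ge2$, apart from cases in which symmetry separates the variables.

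Kolmogorov's problem on widths of bounded holomorphic functions is an analogue for a fixed domain of holomorphy; see [10]. Small eigenvalues of Toeplitz operators on compact manifolds are studied in [11]. In both settings the geometry already appears in the leading term.

Lemma 3 below uses Zaharjuta's subadditivity argument [12]. The idea of probing a relative spectrum through the maximum of two norms is taken from Chen and Maclean [13]. Volume comparisons for greedy algorithms go back at least to [14], and rates for greedy kernel interpolation appear in [15]. Leverage scores of Sobolev-type kernels are related to the data density in [16], under hypotheses that exclude the Gaussian kernel.

## 2 Background

The dimension $d$ is fixed throughout, and function spaces are complex.

### 2.1 Gaussian kernel PCA

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Let $K$ be the integral operator on $L^2(\mu)$ with kernel $e^{-|x-y|^2/2\sigma^2}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. If $\mu$ is uniform on $N$ examples, $K$ is their Gram matrix divided by $N$. Our $\sigma$ is the raw bandwidth, written $d_X\sigma$ in [1].

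Kernel PCA uses the double-centered operator $HKH$, where $H$ subtracts the mean. Its eigenvalues $\bar\lambda_k$ satisfy

$$\lambda_{k+1}\le\bar\lambda_k\le\lambda_k. \tag{1}$$

The Fock space $\mathcal F_\sigma$ consists of the entire functions $f=\sum_\alpha a_\alpha z^\alpha$ on $\mathbb C^d$ with

$$\|f\|_\sigma^2=\sum_\alpha|a_\alpha|^2\,\alpha!\,\sigma^{2|\alpha|}<\infty. \tag{2}$$

Its reproducing kernel is $e^{z\cdot\bar\zeta/\sigma^2}$. Let $A:\mathcal F_\sigma\to L^2(\mu)$ be restriction, and put $w(x)=e^{-x\cdot x/2\sigma^2}$. Then $K=wAA^*w$. The *Toeplitz operator* $T=A^*A$ is of trace class, and is also defined when $\mu$ has compact support in $\mathbb C^d$.

### 2.2 Polynomials on compact sets

Let $B$ be the closed unit ball of $\mathbb C^d$, let $\|\cdot\|_E$ be the supremum norm on $E$, and let $\mathcal P_j$ be the polynomials of degree at most $j$. The homogeneous part of $f$ of degree $i$ is written $f_i$. Averaging over phases shows that no homogeneous part or monomial term of $f$ has larger norm on $B$ than $f$ itself.

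A compact set $E\subset\mathbb C^d$ is *nondegenerate* (equivalently, non-pluripolar) if there is $U>0$ with

$$\|p\|_B\le e^{U\deg p}\,\|p\|_E\quad\text{for all polynomials }p. \tag{3}$$

We enlarge $U$ so that $\sqrt d\,|z|\le e^U$ on $E$. Any compact set containing a ball of $\mathbb R^d$ is nondegenerate [17].

The *transfinite diameter* of $E$ is $\delta(E)=\lim_jV_j^{1/l_j}$. Here $V_j$ is the largest modulus of the Vandermonde determinant $\det(z_i^\alpha)_{i,\,|\alpha|\le j}$ over $\dim\mathcal P_j$ points $z_i\in E$, and $l_j=\sum_{|\alpha|\le j}|\alpha|$.

Order multi-indices by degree and then lexicographically. Let $\mathcal M_\alpha$ be the set of polynomials $z^\alpha+\sum_{\beta\prec\alpha}a_\beta z^\beta$, so that $\mathcal M_\alpha\mathcal M_\beta\subset\mathcal M_{\alpha+\beta}$. Let $\Delta=\{\theta:\theta_i>0,\ \sum\theta_i=1\}$, with uniform probability measure $d\theta$.

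**Theorem 1** (Zaharjuta [12]). *For compact $E$ and $\theta\in\Delta$, the quantity $|\alpha|^{-1}\log\inf_{p\in\mathcal M_\alpha}\|p\|_E$ has a limit $c_E(\theta)$ as $|\alpha|\to\infty$ and $\alpha/|\alpha|\to\theta$. The limit defining $\delta(E)$ exists, and*

$$\log\delta(E)=\int_\Delta c_E(\theta)\,d\theta. \tag{4}$$

A *body* is a compact set $E\subset\mathbb R^d$ that is a union of compact convex sets, each containing a ball of one common radius $r_0>0$. Closures of bounded Lipschitz domains are bodies. The extremal function of $E$ is

$$V_E(z)=\sup\left\{\frac{\log|p(z)|}{\deg p}:\ \|p\|_E\le1,\ \deg p\ge1\right\}.$$

Section 3.5 uses three classical facts about bodies; see [17], [18].

- **Markov inequality.** $\|\nabla p\|_E\le C(\deg p)^2\|p\|_E$.
- **Bernstein–Walsh–Siciak theorem.** $V_E$ is continuous, and $V_E-\log|z|$ is bounded near infinity. If $f$ is holomorphic on $\{V_E<t\}$ with $t>0$, then $\limsup_n\operatorname{dist}_E(f,\mathcal P_n)^{1/n}\le e^{-t}$.
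- **Lundin's formula.** If $E$ is convex and symmetric about $0$, with polar body $E^\circ$, then $V_E(z)=\max_{y\in E^\circ}\log|J(z\cdot y)|$. Here $J(t)=t+\sqrt{t^2-1}$, with the branch chosen so that $|J|\ge1$.

## 3 Results

We write $m=(d!\,k)^{1/d}$ and take limits as $k\to\infty$. The set $E$ is fixed, while $\mu$ and $\sigma$ may depend on $k$. Three lemmas lead to the eigenvalue law in Section 3.4. Eigenprojections are treated in Sections 3.5 and 3.6.

### 3.1 Data that fill their support

Our hypothesis on the data is the Bernstein–Markov property, in a form that allows finite samples.

**Definition 1.** Probability measures $\mu=\mu_k$ on $E$ are *admissible* if, uniformly over polynomials of degree at most $2m$,

$$\|p\|_E\le e^{o(m)}\|p\|_\mu. \tag{5}$$

**Lemma 1.** *Let $E$ be a body. Suppose that, for some $r=o(1/m)$, every ball of radius $r$ centered in $E$ has $\mu$-measure at least $e^{-o(m)}$, uniformly in the center. Then $\mu$ is admissible.*

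*Proof.* It suffices to treat real $p\neq0$ of degree at most $n=\lfloor2m\rfloor$. Suppose first that $E$ contains the ball $D$ with center $c$ and fixed radius $s$. Let $x^*$ maximize the modulus on $D$ of

$$g(x)=p(x)\,(1-|x-c|^2/s^2)^n .$$

On the concentric ball of radius $s/2$ we have $|p|\le(4/3)^n|g(x^*)|$. Chebyshev's growth bound along a diameter then gives $|p(x^*)|\le(16/3)^n|g(x^*)|$. Hence $|x^*-c|^2\le\frac{13}{16}s^2$.

Bernstein's inequality on chords of $D$ gives $|\nabla g|\le10n|g(x^*)|/s$ within distance $0.95s$ of $c$. Once $r\le s/(25n)$, it follows that

$$|p|\ge|g|\ge|g(x^*)|/2\ge|p(c)|/2$$

on the ball of radius $r$ about $x^*$. Therefore $|p(c)|\le e^{o(m)}\|p\|_\mu$.

Now let $x\in E$ lie in a convex subset of $E$ that contains a ball with center $c_0$ and radius $r_0$. Fix $\eta\in(0,1)$. The preceding bound, with $s=\eta r_0$, applies at $c_0+t(x-c_0)$ for $0\le t\le1-\eta$. Chebyshev's bound extends it to $t=1$ at the cost of a factor $\big((1+\sqrt\eta)/(1-\sqrt\eta)\big)^n$. Since $\eta$ is arbitrary, Eq. 5 follows. $\Box$

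*Note.* A density bounded below on a body is admissible: take $r=m^{-2}$. So is the empirical measure of $N$ independent examples from that density, on events of probability tending to one, if $k\log k=o(N)$. To see this, choose $r\ge m^{-2}$ with $rm\to0$ and $Nr^d/\log k\to\infty$. Cover $E$ by $O(k^2)$ balls of radius $r/2$ centered in $E$. By Chernoff's inequality, with probability tending to one they all have empirical measure at least a constant times $r^d$.

### 3.2 The Fock norm of a polynomial

Put $\omega_j=(j!\,\sigma^{2j})^{-1/2}$ and $R_j=\sigma\sqrt{j/e}$.

**Lemma 2.** *For $j\ge1$, $p\in\mathcal P_j$ and $0<R\le R_j$,*

$$\|p_j\|_B\ \le\ \omega_j\|p\|_\sigma\ \le\ (j+1)^{d/2}R^{-j}\|p\|_{RB}. \tag{6}$$

*Proof.* Homogeneous parts are orthogonal, both in $\mathcal F_\sigma$ and on spheres about $0$. The first inequality follows from Cauchy–Schwarz and the multinomial theorem.

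By Eq. 2, $\omega_i^2\|p_i\|_\sigma^2$ equals $\binom{i+d-1}{d-1}$ times the mean of $|p_i|^2$ on the unit sphere. Hence

$$\sum_iR^{2i}\omega_i^2\|p_i\|_\sigma^2\le(j+1)^d\|p\|_{RB}^2 .$$

Finally, $j!/i!\ge(j!)^{(j-i)/j}\ge(j/e)^{j-i}$ for $i\le j$, so $R^i\omega_i\ge R^j\omega_j$. $\Box$

### 3.3 Chebyshev constants for a pair of norms

We need polynomials that are small on $E$ and in $\mathcal F_\sigma$ simultaneously. For $p\in\mathcal M_\alpha$ and $j=|\alpha|$, put $[p]_R=R^{-j}\|p\|_{RB}$ and $[p]_\infty=\|p_j\|_B$. These quantities are submultiplicative. Moreover $[p]_R\ge[p]_\infty$, and $[p]_R\to[p]_\infty$ as $R\to\infty$. For $u\in\mathbb R$ define

$$c_\alpha(u,R)=\inf_{p\in\mathcal M_\alpha}\max\left\{\frac{\log\|p\|_E}{|\alpha|},\ u+\frac{\log[p]_R}{|\alpha|}\right\}. \tag{7}$$

Let $b(\theta)=\frac12\sum_i\theta_i\log\theta_i$, so that $\|z^\alpha\|_B=e^{|\alpha|\,b(\alpha/|\alpha|)}\ge d^{-|\alpha|/2}$.

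**Lemma 3.** *Let $E$ be nondegenerate, $\theta\in\Delta$ and $u\in\mathbb R$. Then $c_\alpha(u',R)$ has a finite limit $c(\theta,u)$ as $|\alpha|\to\infty$, $\alpha/|\alpha|\to\theta$, $u'\to u$ and $R\to\infty$, at arbitrary relative rates. The value $R=\infty$ is allowed. Moreover,*

$$c(\theta,u)=c_E(\theta)\ \text{ for }u\le-U,\qquad c(\theta,u)=u+b(\theta)\ \text{ for }u\ge U. \tag{8}$$

*Proof.* The function $c_\alpha$ is 1-Lipschitz in $u$, so we may take $u'=u$. It lies between $u-\frac12\log d$ and $\max(U,u)$. Let $c$ be the lower limit of $c_\alpha(u,\infty)$. Since $c_\alpha(u,R)\ge c_\alpha(u,\infty)$, it remains to bound the upper limit by $c$.

Fix $\eta\in(0,\frac12)$. Choose $\beta$ with $\beta_i\le(1+\eta)\theta_i|\beta|$ for all $i$, and $p\in\mathcal M_\beta$, such that the maximum in Eq. 7 is less than $c+\eta$ at $R=\infty$. For this one polynomial, the same holds for all large $R$.

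Suppose that $\alpha_i\ge(1-\eta)\theta_i|\alpha|$ for all $i$, and put $n=\lfloor(1-2\eta)|\alpha|/|\beta|\rfloor$. Then $\alpha-n\beta$ has nonnegative entries, and $p^nz^{\alpha-n\beta}\in\mathcal M_\alpha$. Using this polynomial in Eq. 7 gives

$$\limsup c_\alpha(u,R)\le(1-2\eta)(c+\eta)+2\eta\max(U,u).$$

Letting $\eta\to0$ proves convergence.

For Eq. 8, take $R=\infty$. If $u\le-U$, Eq. 3 shows that the first entry in Eq. 7 is the larger one for every $p$. If $u\ge U$, the monomial $z^\alpha$ minimizes the second entry, and its first entry is no larger than its second. $\Box$

### 3.4 The eigenvalue law

Put $S_d=1+\frac12+\dots+\frac1d$ and $\kappa(E)=e^{S_d}\delta(E)^2$.

**Theorem 2.** *Let $E\subset\mathbb R^d$ be nondegenerate, let $\mu$ be admissible, and suppose that*

$$m\sigma^2\to\infty,\qquad\log\sigma=o(m). \tag{9}$$

*Then $\lambda_k$ and the kernel PCA eigenvalue $\bar\lambda_k$ are both of the form*

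$$\left(\frac{\kappa(E)+o(1)}{m\sigma^2}\right)^m. \tag{10}$$

*The same holds for the $k$-th eigenvalue of the Toeplitz operator $T$, for every nondegenerate $E\subset\mathbb C^d$.*

*Notes*

1. At fixed bandwidth, Eq. 10 reads $\log\lambda_k=-m\log m+m\log(\kappa/\sigma^2)+o(m)$. In the standardized units of [1], the data enter through $\delta(E)/d_X$. This is $\rho$ with the diameter replaced by the transfinite diameter.
2. Some restriction on $\sigma$ is needed at each end. Since $\lambda_k\le1$, the law fails if $\limsup m\sigma^2<\kappa$. As $\sigma\to\infty$ at fixed rank, $\lambda_k$ has order $\sigma^{-2j}$ for an integer degree $j$, rather than $\sigma^{-2m}$.
3. Lemma 1, applied in $\mathbb R^{2d}$, covers densities bounded below on the closure of a bounded Lipschitz domain in $\mathbb C^d$. For $d=1$, the last assertion of the theorem is then the capacity law of [6].

*Proof of Theorem 2.* The nonzero eigenvalues of $K$ are those of $A^*w^2A$. By Eq. 9, $e^{-o(m)}\le w\le1$ on $E$. It is therefore enough to treat $T$, whose eigenvalues we denote by $\lambda_i$ in this proof. In view of Eq. 1, we will bound $\lambda_k$ from above and $\lambda_{k+1}$ from below.

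Put $\ell=\log(m\sigma^2)$, so that $\ell\to\infty$ and $\ell=o(m)$. Define thresholds and a rescaled degree by

$$t_a=\left(\frac{e^{1+2a}}{m\sigma^2}\right)^m,\qquad v_j=\frac{(j-m)\,\ell}{2m}.$$

When $v_j$ is bounded, $j/m\to1$ and Stirling's formula gives

$$t_a\,\omega_j^{-2}=\exp\big(2m(a+v_j+o(1))\big). \tag{11}$$

A beta integral gives $\int_\Delta b\,d\theta=(1-S_d)/2$. By Eq. 4, the number $a_E=\int_\Delta(c_E-b)\,d\theta$ therefore satisfies $e^{1+2a_E}=\kappa(E)$. We will show that, for each $\epsilon>0$ and all large $k$,

$$t_{a_E-2\epsilon}<\lambda_{k+1}\le\lambda_k<t_{a_E+\epsilon}.$$

*Step 1: a smoothed eigenvalue count.* Define

$$\pi_\alpha(a)=\min_{p\in\mathcal M_\alpha}\big(\|p\|_\mu^2+t_a\|p\|_\sigma^2\big),\qquad F_\alpha(a)=\log\frac{\pi_\alpha(a)}{t_a\|z^\alpha\|_\sigma^2}\ \ge0 .$$

The numbers $e^{F_\alpha(a)}$ are the Cholesky pivots of $I+T/t_a$ in the orthonormal basis $z^\alpha/\|z^\alpha\|_\sigma$. Since $T$ is of trace class, $\log\det(I+T/t_a)=\sum_\alpha F_\alpha(a)$. Subtracting two such identities gives

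$$D(a):=\frac1{2\epsilon m}\sum_i\log\frac{1+\lambda_i/t_{a-\epsilon}}{1+\lambda_i/t_a}=\sum_\alpha y_\alpha,\qquad y_\alpha=\frac{F_\alpha(a-\epsilon)-F_\alpha(a)}{2\epsilon m}. \tag{12}$$

Because $t_a/t_{a-\epsilon}=e^{2\epsilon m}$, each $y_\alpha$ lies in $[0,1]$, as does the contribution of each $\lambda_i$. We claim that

$$D(a)=k+\frac{2dk}{\ell}\Big(a_E-a+\frac\epsilon2+o(1)\Big). \tag{13}$$

To prove this, put $L=U+|a|+\epsilon+1$ and $j_\pm=\lfloor m\pm2mL/\ell\rfloor$. We split the sum over $\alpha$ at the degrees $j_-$ and $j_+$.

*Step 2: low degrees.* Let $p\in\mathcal P_{j_-}$. Lemma 2 with $R=1$, together with Eqs. 3, 5 and 11, gives

$$t_a\|p\|_\sigma^2\le e^{2m(a-L+U+o(1))}\|p\|_\mu^2\le\|p\|_\mu^2 .$$

Thus $\pi_\alpha(a)\le2\pi_\alpha(a-\epsilon)$, and so $y_\alpha=1-O(1/m)$, for $|\alpha|\le j_-$. Since $1/m=o(1/\ell)$,

$$\sum_{|\alpha|\le j_-}y_\alpha=\binom{j_-+d}{d}\big(1-O(1/m)\big)=k-\frac{2dk}{\ell}\big(L+o(1)\big).$$

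*Step 3: high degrees.* By the multinomial theorem and Eq. 11,

$$\frac1{t_{a-\epsilon}}\sum_{|\alpha|>j_+}\frac{\|z^\alpha\|_\mu^2}{\|z^\alpha\|_\sigma^2}\le\sum_{j>j_+}\frac{e^{2Uj}\omega_j^2}{t_{a-\epsilon}}\le e^{-2m+o(m)}. \tag{14}$$

Here we used that consecutive terms of the series have ratio at most $e^{2U-\ell}$. Taking $p=z^\alpha$ in $\pi_\alpha(a-\epsilon)$ shows that the left side bounds $\sum_{|\alpha|>j_+}F_\alpha(a-\epsilon)$. These degrees therefore contribute $o(1)$.

*Step 4: interleaved degrees.* Let $j=|\alpha|\in(j_-,j_+]$, and define $u_j$ by $e^{2ju_j}=t_a\omega_j^{-2}$. By Eq. 11, $u_j=a+v_j+o(1)$. Lemma 2 and Eq. 5 give, uniformly in $\alpha$,

$$c_\alpha(u_j,\infty)-o(1)\ \le\ \frac{\log\pi_\alpha(a)}{2j}\ \le\ c_\alpha(u_j,R_j)+o(1).$$

The same holds with $a-\epsilon$ in place of $a$, and $R_j\to\infty$ by Eq. 9. Lemma 3 now shows that

$$y_\alpha\to y(\theta,v):=1-\frac{c(\theta,a+v)-c(\theta,a+v-\epsilon)}{\epsilon}$$

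along every sequence with $\alpha/|\alpha|\to\theta\in\Delta$ and $v_j\to v$. Convergence along all such sequences makes $y$ continuous, and makes the convergence uniform on compact subsets of $\Delta\times[-L,L]$.

Each of these degrees has $(1+o(1))\,dk/m$ multi-indices, whose directions become equidistributed in $\Delta$. The values $v_j$ have spacing $\ell/2m\to0$. Since $0\le y_\alpha\le1$, directions near the boundary of $\Delta$ are negligible, and we obtain a Riemann sum:

$$\sum_{j_-<|\alpha|\le j_+}y_\alpha=\frac{2dk}{\ell}\left(\int_\Delta\int_{-L}^{L}y(\theta,v)\,dv\,d\theta+o(1)\right).$$

The inner integral telescopes, leaving only values of $c$ that are known from Eq. 8:

$$\begin{aligned}\int_{-L}^Ly\,dv&=2L-\frac1\epsilon\int_{a+L-\epsilon}^{a+L}c(\theta,u)\,du+\frac1\epsilon\int_{a-L-\epsilon}^{a-L}c(\theta,u)\,du\\&=L-a+\frac\epsilon2+c_E(\theta)-b(\theta).\end{aligned}$$

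Adding the three ranges of degrees proves Eq. 13.

*Step 5: individual eigenvalues.* Take $a=a_E+\epsilon$. Eq. 13 gives $D(a)=k-(1+o(1))\,\epsilon dk/\ell$. If $\lambda_k\ge t_a$, each of the first $k$ eigenvalues contributes $1-O(1/m)$ to Eq. 12, so $D(a)\ge k-O(k/m)$. This is a contradiction for large $k$.

Now take $a=a_E$. Eq. 13 gives $D(a)-k\to\infty$. Suppose that $\lambda_{k+1}\le t_{a-2\epsilon}$. The indices $k<i\le\dim\mathcal P_{j_+}$ then contribute $O(ke^{-2\epsilon m})$ to Eq. 12. By Ky Fan's principle, the sum of $\lambda_i/t_{a-\epsilon}$ over $i>\dim\mathcal P_{j_+}$ is at most the left side of Eq. 14. Hence $D(a)\le k+o(1)$, again a contradiction. $\Box$

#### Low-rank approximation and conditioning

Three further quantities obey the same law.

- $e_k^{\rm opt}$ is the infimum of the uniform error on $E\times E$ in approximating the Gaussian kernel by a continuous kernel of rank less than $k$.
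- $e_k^{\rm gr}$ is the uniform error after $k-1$ steps of greedy pivoted Cholesky factorization. Each step pivots on a point of $E$ where the residual diagonal is largest.
- $e_k^{\rm min}$ is the largest possible least eigenvalue of the Gram matrix of $k$ points of $E$.

**Corollary 1.** *For fixed $\sigma$ and nondegenerate $E\subset\mathbb R^d$, each of $e_k^{\rm opt}$, $e_k^{\rm gr}$ and $e_k^{\rm min}$ is of the form in Eq. 10.*

*Proof.* Let $\lambda_k^*$ be the supremum of $\lambda_k$ over all probability measures on $E$. Let $\nu$ be uniform on points that maximize the Vandermonde determinant of degree $\lfloor2m\rfloor$. Their Lagrange polynomials are bounded by $1$ on $E$, so $\nu$ is admissible. For any $\mu$, the measure $(\mu+\nu)/2$ is admissible, and its $k$-th eigenvalue is at least half that of $\mu$. Thus $\lambda_k^*$ satisfies Eq. 10.

The operator norm of a kernel on a probability space is at most its uniform norm. Hence $\lambda_k^*\le e_k^{\rm opt}\le e_k^{\rm gr}$.

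The Cholesky residuals are positive semi-definite, so the numbers $e_i^{\rm gr}$ are the successive pivots, and they are nonincreasing. Their product over $i\le k$ is a Gram determinant, which is at most $\prod_{i\le k}(k\lambda_i^*)$. The nonnegative numbers $\log(e_i^{\rm gr}/\lambda_i^*)$, $i\le k$, therefore sum to at most $k\log k$. One of the last $\lceil k/\sqrt m\rceil$ indices must then satisfy

$$e_k^{\rm gr}\le e_i^{\rm gr}\le k^{\sqrt m}\lambda_i^* .$$

Replacing $k$ by $i$ changes $m$ by $O(\sqrt m)$, so $\lambda_i^*=e^{o(m)}\lambda_k^*$. This settles $e_k^{\rm opt}$ and $e_k^{\rm gr}$.

Empirical measures give $e_k^{\rm min}\le k\lambda_k^*$. For the reverse bound, let $G$ be a $k$-point Gram matrix of maximal determinant. By maximality, $1/(G^{-1})_{ii}$ is the largest residual diagonal entry after pivoting on the other $k-1$ points. It is therefore at least $e_k^{\rm opt}$. Consequently $e_k^{\rm min}\ge1/\operatorname{tr}G^{-1}\ge\lambda_k^*/k$. $\Box$

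### 3.5 Complex eccentricity

The eigenvalue law depends on an average over each degree. Separating one degree from the next depends instead on the extremes. For $h$ homogeneous of degree $i\ge1$, put $|h|_E=\operatorname{dist}_E(h,\mathcal P_{i-1})$. Let $\tau_i^+$ and $\tau_i^-$ be the largest and smallest values of $|h|_E$ subject to $\|h\|_B=1$.

**Definition 2.** The *complex eccentricity* of a body $E$ is $\chi(E)=\tau_+/\tau_-$, where $\tau_\pm=\lim_i(\tau_i^\pm)^{1/i}$.

If $h$ is a real linear form of norm one, $|h|_E$ is half the width of $E$ in the corresponding direction. Thus $\chi$ is a high-degree version of the ratio of diameter to width.

**Lemma 4.** *For a body $E$, both limits exist and $e^{-U}\le\tau_-\le\tau_+\le e^U$. If $E$ is convex and symmetric about $0$, then*

$$\chi(E)=\frac{\max_{|z|=1}N_E(z)}{\min_{|z|=1}N_E(z)},\qquad N_E(z)=\max_{y\in E^\circ}|z\cdot y|,\quad z\in\mathbb C^d. \tag{15}$$

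*Proof.* The bounds follow from the choice of $U$. Let $h$ attain $\tau_i^-$, and choose a unit vector $\zeta$ with $|h(\zeta)|=1$. The polynomials $h^n(z\cdot\bar\zeta)^l$, $0\le l<i$, have norm one on $B$. They show that $\limsup_n(\tau_n^-)^{1/n}\le(\tau_i^-)^{1/i}$ for every $i$. Hence $\tau_-$ exists.

Put $a=\limsup_{|z|\to\infty}(\log|z|-V_E(z))$. For each unit vector $\zeta$, there is a polynomial $p$ with top part $(z\cdot\bar\zeta)^i$ and $\|p\|_E\le\tau_i^+$. Its other coefficients are bounded uniformly in $\zeta$, by Eq. 3. Evaluating $p$ at $R\zeta$ as $R\to\infty$ gives $\tau_i^+\ge e^{ia}$.

Conversely, given $\epsilon>0$, choose $R$ so that $V_E\ge t:=\log R-a-\epsilon>0$ on $\{|z|\ge R\}$. The Bernstein–Walsh–Siciak theorem and the uniform boundedness principle give

$$\operatorname{dist}_E(f,\mathcal P_n)\le Ce^{-n(t-\epsilon)}\|f\|_{RB}$$

for all bounded holomorphic $f$ on the open ball of radius $R$. Thus $\tau_i^+\le C'e^{i(a+2\epsilon)}$, and $\tau_+=e^a$.

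In the symmetric convex case, Lundin's formula gives $V_E(z)=\log(2N_E(z))+o(1)$ at infinity. Hence $\tau_+=1/(2\min N_E)$, with the minimum over unit vectors. It also gives $|p_i(z)|\le(2N_E(z))^i\|p\|_E$ for $p\in\mathcal P_i$, so $\tau_-\ge1/(2\max N_E)$. Chebyshev polynomials in $x\cdot y$, for a longest $y\in E^\circ$, give equality. $\Box$

From now on, $X\lesssim Y$ means that $X\le e^{o(j)}Y$ as $j\to\infty$, uniformly in the functions involved.

**Lemma 5.** *Let $E$ be a body, fix an integer $q\ge1$, and let $|i-j|\le q$.*

*a) If $p\in\mathcal P_{j+q}$, then $|p_i|_E\lesssim\|p\|_E$, and hence $\|p_i\|_B\lesssim\tau_-^{-j}\|p\|_E$.*

*b) If $h$ is homogeneous of degree $i$, then $\operatorname{dist}_E(h,\mathcal P_{j-q-1})\lesssim|h|_E$.*

*Proof.* The polynomial $\prod_{l=i+1}^{j+q}(x\cdot\nabla-l)\,p$ has degree at most $i$, and its part of degree $i$ is $\pm(j+q-i)!\,p_i$. By the Markov inequality, its norm on $E$ is at most $(Cj^2)^{2q}\|p\|_E$. This proves a).

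For b), use induction on $i$. The case $i=j-q$ is the definition of $|h|_E$. In general, choose $p$ with top part $h$ and $\|p\|_E=|h|_E$. By a) and the inductive hypothesis, each $p_l$ with $j-q\le l<i$ has distance $\lesssim|h|_E$ from $\mathcal P_{j-q-1}$. The same then holds for $h=p-\sum_{l<i}p_l$. $\Box$

### 3.6 Convergence of the eigenprojections

Let $k=\dim\mathcal P_j$, so that $m=j+O(1)$. Let $W_j\subset L^2(\mu)$ be spanned by the constants and the top $k-1$ kernel PCA eigenfunctions. Ties may be broken arbitrarily. The flat limit of $W_j$ is $\mathcal P_j$. As in [1], we measure the discrepancy by principal angles, and we let $\Theta_j$ be the largest one.

**Theorem 3.** *Let $E$ be a body and let $\mu$ be admissible.*

*a) If $\ell=\log(j\sigma^2)\to\infty$, then all but $O(k/\ell+k/j)$ of the $k$ principal angles between $W_j$ and $\mathcal P_j$ have sine at most $e^{-j}$. In particular, the mean angle tends to zero.*

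*b) Let $\sigma=s^j$ with $s>1$ fixed. Then*

$$\sin\Theta_j\le e^{o(j)}\left(\frac{\chi(E)}{s}\right)^{j}\ \text{ if }s>\chi(E),\qquad\sin\Theta_j\ge e^{-o(j)}\ \text{ if }s<\chi(E).$$

*Both statements also hold for the span of the top $k$ eigenfunctions of the uncentered operator $K$.*

*Note.* The onset of convergence is defined in [1] as the bandwidth beyond which the discrepancy follows its $\sigma^{-2}$ asymptote. By b), this cannot happen for $\Theta_j$ before $\chi^{j-o(j)}$, since otherwise $\Theta_j$ would be exponentially small for some $s<\chi$. The lower bound is on the exponential scale and does not exclude subexponential decay.

*Proof of Theorem 3.* Put $\Lambda=\bar\lambda_{k-1}$ in the centered case and $\Lambda=\lambda_k$ in the uncentered case. By Eq. 1 and the minimax principle,

$$1\ge\Lambda^{1/2}\ge\min_{0\ne p\in\mathcal P_j}\|wp\|_\mu/\|p\|_\sigma. \tag{16}$$

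The singular value decomposition of $HwA$, or of $wA$, gives

$$\operatorname{dist}_\mu(wf,W_j)\le\Lambda^{1/2}\|f\|_\sigma\quad\text{for }f\in\mathcal F_\sigma. \tag{17}$$

It also represents each $g\in W_j$ as $w\tilde f+c$, with $\|\tilde f\|_\sigma\le\Lambda^{-1/2}\|g\|_\mu$ and $|c|\le2\Lambda^{-1/2}\|g\|_\mu$. Since $(2l)!\le4^l\,l!^2$, the parts of degree $i$ of $w$ and of $1/w$ have norm at most $\omega_i$ on $B$. By Lemma 2, therefore, $g=wf$ for an entire function $f$ with

$$\|f_i\|_B\le3\Lambda^{-1/2}\omega_i\|g\|_\mu\quad\text{for all }i. \tag{18}$$

*Part a).* Eqs. 3, 5, 6 and 16 give $\Lambda^{-1/2}\lesssim e^{Uj}/\omega_j$. Let $g\in W_j$ have norm one. Since $\sum_l\omega_l\omega_{i-l}\le2^i\omega_i$, Eq. 18 gives $\|(wf)_i\|_B\le3\Lambda^{-1/2}2^i\omega_i$. Also $\omega_{i+1}\le e^{-\ell/2}\omega_i$ for $i\ge j$. For $n\ge j$ it follows that

$$\operatorname{dist}_\mu(g,\mathcal P_n)\lesssim(2e^{2U})^j\sum_{i>n}\big(2e^{U-\ell/2}\big)^{i-j}.$$

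The distance is thus at most $e^{-j}$ when $n=j+\lceil Cj/\ell\rceil$, for a suitable constant $C$.

The projection of $W_j$ into $\mathcal P_n$ is then a $k$-dimensional space whose principal angles with $W_j$ all have sine at most $e^{-j}$. Its intersection with $\mathcal P_j$ has dimension at least $2k-\dim\mathcal P_n=k-O(k/\ell+k/j)$. The minimax description of principal angles gives a).

*Part b), preliminaries.* On $E$ we have $w=1+O(s^{-2j})$. Replacing $W_j$ by $W=w^{-1}W_j$ changes the largest angle by $O(s^{-2j})$, which affects neither conclusion. Fix an integer $q\ge1$ with $s^q\ge e^{2U}$. Since $\omega_{i+1}\le s^{-j}\omega_i$,

$$\sum_{i>j+q}e^{Ui}\omega_i\lesssim e^{-Uj}\omega_{j+1},\qquad\frac1{\omega_i}\le\frac{e^{-2Uj}}{\omega_j}\ \text{ for }i<j-q. \tag{19}$$

*Part b), upper bound.* Let $p\in\mathcal P_j$. Bound its parts of degree at least $j-q$ by Lemma 5a, and the others by Eqs. 3 and 19. With Lemma 2, this gives $\|p\|_\sigma\lesssim\tau_-^{-j}\|p\|_E/\omega_j$. By Eqs. 5 and 16, $\Lambda^{-1/2}\lesssim\tau_-^{-j}/\omega_j$.

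Now let $f\in W$ have norm one. Apply Lemma 5b to its parts of degrees $j+1,\dots,j+q$, and Eq. 19 to the higher parts. With Eq. 18, this gives

$$\operatorname{dist}_\mu(f,\mathcal P_j)\lesssim\Lambda^{-1/2}\omega_{j+1}\tau_+^j\lesssim(\chi/s)^j .$$

*Part b), lower bound.* Let $s<\chi$ and $\eta=\frac13\log(\chi/s)$. The ratio of $\omega_{j+1}\tau_+^j$ to $\omega_j\tau_-^j$ is $e^{3\eta j+o(j)}$. For each large $j$, at least one of the following cases therefore holds.

*Case 1: $\Lambda^{1/2}\le e^{-\eta j}\omega_{j+1}\tau_+^j$.* Choose $h$ homogeneous of degree $j+1$, with $\|h\|_B=1$ and $|h|_E=\tau_{j+1}^+$. By Lemma 5b, there is $p=h+r$ with $r\in\mathcal P_{j-q-1}$ and $\|p\|_E\lesssim\tau_+^j$.

Eq. 3 gives $\|r\|_B\lesssim e^{2Uj}$, so $\|p\|_\sigma\lesssim1/\omega_{j+1}$ by Eq. 19. By Eq. 17, $\operatorname{dist}_\mu(p,W)\lesssim e^{-\eta j}\tau_+^j$. On the other hand, Eq. 5 gives $\operatorname{dist}_\mu(p,\mathcal P_j)\gtrsim\tau_+^j$.

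The projection of $p$ onto $W$ therefore has norm $\lesssim\tau_+^j$ and distance $\gtrsim\tau_+^j$ from $\mathcal P_j$. Hence $\sin\Theta_j\gtrsim1$.

*Case 2: $\Lambda^{1/2}\ge e^{\eta j}\omega_j\tau_-^j$.* Choose $p\in\mathcal P_j$ with $\|p_j\|_B=1$ and $\|p\|_E=\tau_j^-$. Let $f$ be its projection onto $W$, represented by an entire function as in Eq. 18. Then

$$\|f_i\|_B\lesssim e^{-\eta j}\omega_i/\omega_j\quad\text{for all }i .$$

In particular $\|f_j\|_B\to0$. Let $\hat f$ be the Taylor polynomial of $f$ of degree $j+q$. By Eq. 19, $\|f-\hat f\|_E\lesssim s^{-j}\tau_-^j$.

The part of degree $j$ of $p-\hat f$ has norm at least $\frac12$ on $B$. Lemma 5a and Eq. 5 thus give $\|p-\hat f\|_\mu\gtrsim\tau_-^j$. It follows that $\operatorname{dist}_\mu(p,W)\gtrsim\tau_-^j\gtrsim\|p\|_\mu$. Since $W$ and $\mathcal P_j$ have the same dimension, $\sin\Theta_j\gtrsim1$. $\Box$

#### Leverage scores

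The *equilibrium measure* $\mu_E$ of a body is the Monge–Ampère measure $(dd^cV_E)^d$, normalized to have mass one. For a cube it is a product of arcsine laws. Berman, Boucksom and Witt Nyström [19] proved the following: if $\mu$ is a fixed admissible measure and $\psi_1,\dots,\psi_k$ is an orthonormal basis of $\mathcal P_j$ in $L^2(\mu)$, then $k^{-1}\sum_i|\psi_i|^2\,d\mu$ converges weakly to $\mu_E$ as $j\to\infty$.

**Corollary 2.** *Fix $\sigma$ and an admissible measure $\mu$ on a body $E$. Let $\phi_i$ be orthonormal eigenfunctions of $K$ for the eigenvalues $\lambda_i$. Then the rank-$k$ and ridge leverage distributions*

$$\frac1k\sum_{i\le k}|\phi_i|^2\,d\mu\qquad\text{and}\qquad\frac{\sum_i\frac{\lambda_i}{\lambda_i+t}|\phi_i|^2}{\sum_i\frac{\lambda_i}{\lambda_i+t}}\,d\mu$$

*converge weakly to $\mu_E$, as $k\to\infty$ and as $t\downarrow0$ respectively.*

*Proof.* Let $k=\dim\mathcal P_j$. By Theorem 3a, the projections onto $\operatorname{span}(\phi_1,\dots,\phi_k)$ and onto $\mathcal P_j$ differ by $o(k)$ in trace norm. Their diagonals therefore differ by $o(k)$ in $L^1(\mu)$, and the result of [19] applies. Other values of $k$ follow because $\dim\mathcal P_{j+1}/\dim\mathcal P_j\to1$.

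Summation by parts writes the ridge distribution as a convex combination of the rank-$k$ distributions. The ranks $k\le k_0$ receive total weight at most $k_0/\sum_i\frac{\lambda_i}{\lambda_i+t}$, which tends to zero with $t$. $\Box$

## 4 Evaluation on Model Supports

The evaluation in this section is analytical; we report no numerical experiments. Table 1 uses Eq. 15 and three known facts [18], [20]. The cube $[-1,1]^d$ has transfinite diameter $1/2$, and the real unit disc has transfinite diameter $(2e)^{-1/2}$. A linear map $M$ multiplies transfinite diameter by $|\det M|^{1/d}$.

**Table 1.** Spectral constants for half-axes $a_1\ge\dots\ge a_d$.

| Support $E$ | Eigenvalue constant $\kappa$ | Onset base $\chi$ |
|---|---|---|
| Interval | $e\,a_1^2/4$ | $1$ |
| Box in $\mathbb R^d$ | $e^{S_d}(a_1\cdots a_d)^{2/d}/4$ | $(a_1^2+\dots+a_d^2)^{1/2}/a_d$ |
| Unit disc | $\sqrt e/2$ | $\sqrt2$ |
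| Filled ellipse | $\sqrt e\,a_1a_2/2$ | $(a_1^2+a_2^2)^{1/2}/a_2$ |

The uniform measure on the disc gives a check on both constants. Its orthogonal polynomials are the Zernike polynomials, and its flat-limit eigenvalues of degree $j$ are

$$\frac{\omega_j^2}{(j+1)\,2^j\binom jl},\qquad0\le l\le j .$$

Their geometric mean is $\omega_j^2(2\sqrt e)^{-j+o(j)}$, in agreement with $\kappa=\sqrt e/2$. The ratio of the largest to the smallest is $2^{j+o(j)}$, in agreement with $\chi^2=2$.

Uniform data on the rectangle $[-1,1]\times[-a,a]$ show why pairwise-distance eccentricity cannot govern the high-rank spectrum. As $a\to0$, $\rho$ tends to $2+\sqrt2$, whereas $\kappa\to0$ and $\chi\to\infty$. Thin directions hardly affect pairwise distances, but they control both spectral constants.

## 5 Conclusions

Two shape parameters govern the high-rank spectrum of Gaussian kernel PCA. The transfinite diameter determines the eigenvalues up to factors $e^{o(m)}$, and with them the optimal rates for low-rank approximation and conditioning. The complex eccentricity determines, on the exponential scale, the bandwidth at which a whole eigenprojection approaches its flat limit. Most directions in the eigenspace are close to that limit at any fixed bandwidth, which explains why Gaussian leverage distributions lose their dependence on the data density.

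## 6 Future Work

Our results are asymptotic in the rank, at fixed dimension and for nondegenerate supports. Explicit error terms would show how early the asymptotic regime begins. For data on an algebraic variety, we expect an eigenvalue law that also involves the dimension and degree of the variety. Two other regimes are not covered by our proofs: bandwidths of order $m^{-1/2}$, and ranks comparable to the sample size.
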